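# Forecast Length and Backlog Multiply: The Minimax Cost Gap in Real-Time EV Charging Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—An electric vehicle (EV) aggregator can approach the cost of a clairvoyant schedule by forecasting $w$ slots ahead or by tolerating a larger backlog $Q$. A recent forecast-enhanced Lyapunov method has an optimality bound $B/(wV)$, which suggests that the two gains multiply. However, its $B$ grows at least as fast as $wV$, and its decisions do not depend on future inputs. This paper asks whether any algorithm achieves such a product law. For pooled charging demand and arbitrary inputs, we determine the minimax cost gap up to an absolute constant for every window, backlog limit and deadline. We also find its leading constant when the window and the usable backlog are large. Against an offline schedule whose deadline permits a backlog $b$, a backlog limit gives the gap $b^2/(8wQ)$. A hard deadline $D$ gives $b/(4\sqrt{wD})$ if demand can pause, and one formula covers the transition. The sharp bounds are attained by a buffered average of plans that minimize the exact drift-plus-penalty. The product upper bound extends to coupled groups with convex costs.

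## Nomenclature

### A. Parameters

- $\pi(t),a(t),X(t)$: Price, demand and charging capacity in slot $t$.
- $\underline a,A$: Lower and upper bounds on demand per slot.
- $R,b$: Offline deadline and largest offline backlog, $b=AR$.
- $D,Q$: Online deadline and backlog limit.
- $w,W$: Window length, and $W=w+R$.
- $V,V_g$: Penalty parameters.

### B. Variables

- $x(t),q(t)$: Energy delivered in slot $t$ and backlog after it.
- $\hat x^{(t)},\hat q(t)$: Plan for slots $t+1,\dots,t+w$ and its initial backlog.

## I. Introduction

EV charging demand can be deferred, so an aggregator can move it to cheap hours. Doing this in real time is difficult because future prices and arrivals are unknown. Two families of online methods limit the resulting loss, and they spend different resources.

*Prediction-based* methods spend forecast length. Averaging fixed horizon control averages $w$ staggered plans and has competitive ratio $1+O(1/w)$ for convex costs with switching penalties [2], [3]. Strong convexity allows exponential decay in $w$ [4], but charging costs are linear.

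*Prediction-free* methods spend backlog. Lyapunov optimization achieves a gap $O(1/V)$ with backlog $O(V)$ [5]. This holds even on arbitrary inputs, against a benchmark that optimizes over frames of fixed length [6]. For i.i.d. inputs, a delay-aware virtual queue also gives worst-case delay $O(V)$ [7].

Several works connect the two families. Forecasts have been used to shorten backpressure delays [8], to improve threshold rules for storage [9], and to reduce regret under long-term constraints [10]. Recent lower bounds for storage concern i.i.d. prices [11] or regret against fixed policy classes [12].

The closest work is that of Huang, Chen, Chen and Wierman [1]. They introduce virtual queues that advance $w$ slots at a time and implement a buffered average of overlapping plans. They state a gap $B/(wV)$, a backlog $O(V+w)$ and a delay $O(w(V+w))$. As Section III-A explains, their gap bound does not decay. Its form nevertheless raises a question that we have not seen posed: *do forecast length and backlog multiply, or do they only add?* To reach a gap $\varepsilon$, a product law needs only order $\varepsilon^{-1/2}$ of each resource. An additive law needs order $\varepsilon^{-1}$ of one of them.

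We answer this question for pooled demand, with two contributions.

1) We determine the *minimax cost gap* $\Gamma$ relative to the offline optimum with deadline $R$. With prices in $[0,1]$, define the effective backlog

$$H=\min\Big\{Q,\ \underline aD+\frac b2\sqrt{\frac{D}{w+R}}\Big\}.\tag{1}$$

Then $\Gamma$ has order $b^2/((w+R)(H+b))$ for all parameters. Moreover, $\Gamma\sim b^2/(8wH)$ as $w/R$ and $H/b$ tend to infinity. The lower bound covers randomized algorithms.

2) We give a *Lyapunov algorithm attaining the sharp constant*, which solves one convex quadratic program per slot. A version for coupled groups and convex costs has gap $O(1/(wV))$ against every schedule with bounded backlog. To our knowledge, earlier guarantees in this generality decay only as $1/w$ or as $1/V$.

Several ingredients are borrowed. The $w$-step queue is from [1], and averaging staggered plans is from [2]. Keeping the quadratic drift term is the proximal step of the method of multipliers [13]. The multiplier conditions in our proof are standard in storage control [14]. Comparison with a more constrained offline schedule is resource augmentation [15]. The square root in (1) reflects the maximal variation of bounded martingales [16].

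Section II gives the model and Section III the algorithm and results. Section IV examines special cases, and Section V concludes. The longer proofs are in the appendices.

## II. EV Charging Scheduling Model

### A. Offline Problem

As in the aggregate problem of [1], demand is divisible energy under a common capacity. Individual power limits are not modeled. An *input* is any sequence $(\pi(t),a(t),X(t))_{t\ge1}$ with

$$0\le\pi(t)\le1,\qquad \underline a\le a(t)\le A\le X(t)<\infty,$$

where $\underline a\ge0$ and $A>0$. For prices in $[0,\pi_{\max}]$, all gaps are multiplied by $\pi_{\max}$. A schedule satisfies $q(0)=0$ and

$$q(t)=q(t-1)+a(t)-x(t),\qquad 0\le x(t)\le X(t).\tag{2}$$

Put $a(t)=0$ for $t\le0$ and $S_k(t)=\sum_{s=t-k+1}^ta(s)$. Under first-in-first-out service, all demand is delivered within $k$ slots exactly when $q(t)\le S_k(t)$ for all $t$.

Fix an integer $R\ge1$ and write $b_t=S_R(t)$, so that $b_t\le b=AR$. The offline problem is

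$$\textbf{P1:}\quad F^*(T)=\min\sum_{t=1}^T\pi(t)x(t)\quad\text{s.t. (2)},\ \ 0\le q(t)\le b_t.$$

### B. Online Algorithms and the Minimax Gap

Fix integers $w\ge1$ and $D\ge R$, and a real number $Q\ge b$. An algorithm is *admissible* if $x(t)$ depends only on a random seed and the inputs through slot $t+w-1$, and if on every input it satisfies (2) and

$$0\le q(t)\le U(t)\triangleq\min\{Q,S_D(t)\}.\tag{3}$$

Thus $w=1$ means no forecast. The *gap* of the algorithm is

$$\sup_{\text{inputs}}\ \limsup_{T\to\infty}\frac1T\Big(\mathbb E\sum_{t=1}^T\pi(t)x(t)-F^*(T)\Big).\tag{4}$$

Let $\Gamma=\Gamma(w,Q,D)$ be the infimum of (4) over admissible algorithms. We also allow $D=\infty$, with $U(t)=H=Q$.

The benchmark in [1] is a deadline-free relaxation under i.i.d. inputs. Here the benchmark keeps its deadline and the inputs are arbitrary.

## III. Exact-Drift Lyapunov Optimization Framework

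### A. Why a Linearized Drift Discards the Forecast

Let $\sigma(t)$ be the sum of a group's two virtual queues in [1]. It is determined by the slots before $t$. The plan made at time $t$ minimizes

$$\sum_{\tau=0}^{w-1}\big(V\pi(t+\tau)-\sigma(t)\big)x(t+\tau)$$

over a box, so it separates across slots. With exact forecasts and ties resolved toward zero, the buffered average is

$$x(t)=\frac{X(t)}w\,\#\{0\le\tau<w:\ V\pi(t)<\sigma(t-\tau)\}.\tag{5}$$

No input after slot $t$ appears in (5).

Furthermore, the constant $B$ in [1] contains the terms $wQ_gA_g$, where $A_g$ bounds the demand of group $g$ and $Q_g\ge V\pi_{\max}$. Hence $B/(wV)\ge\pi_{\max}\sum_gA_g$. A product law therefore needs both another algorithm and another analysis.

### B. Window Problem and Virtual Queue

We keep the quadratic part of the drift, which couples the slots of a window. For each integer $t>-w$, the plan $\hat x^{(t)}$ solves

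$$
\begin{aligned}
\textbf{P2:}\quad\min\ \ &V\sum_{s=t+1}^{t+w}\pi(s)x(s)+\frac12\Big(y(t+w)-\frac{b_{t+w}}2\Big)^2\\
\text{s.t.}\ \ &y(t)=\hat q(t),\quad y(s)=y(s-1)+a(s)-x(s),\\
&0\le x(s)\le X(s),\quad 0\le y(s)\le U(s).
\end{aligned}
$$

Here $\hat q(t)=0$ for $t\le0$. Slots $s\le0$ are dummies with no cost and $x(s)=y(s)=0$. The virtual queue is updated with *the plan itself*, rather than with the implemented schedule:

$$\hat q(t+w)=\hat q(t)+\sum_{s=t+1}^{t+w}\big(a(s)-\hat x^{(t)}(s)\big).\tag{6}$$

Plans whose indices agree modulo $w$ therefore join into one schedule, which we call a *chain*.

### C. Overall Online Algorithm

> **Algorithm 1: Exact Drift-Plus-Penalty with Buffered Average**
>
> In slot 1, first solve **P2** and apply (6) for the indices $1-w,\dots,-1$. Then, in each slot $t\ge1$:
>
> 1. Solve **P2** with index $t-1$ and apply (6).
> 2. Deliver $x(t)=\frac1w\sum_{\tau=1}^{w}\hat x^{(t-\tau)}(t)$.

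**Proposition 1 (Feasibility).** *Algorithm 1 is admissible for every $V>0$.*

*Proof.* Given $0\le y(s-1)\le U(s-1)$, choose $y(s)=\min\{y(s-1)+a(s),U(s)\}$. This requires $x(s)\le\max\{a(s),a(s-D)\}\le X(s)$, so **P2** is always feasible. Each chain satisfies the convex constraints (2)–(3), and so does their average. The plans used in slot $t$ depend only on inputs through slot $t+w-1$. ∎

**Proposition 2 (Optimality Gap).** *Let $R<D<\infty$ and $0<V\le Q-b$. Put $L=D-R$ and $E=(V-\underline aL)^+$. If $4wE^2\le Lb^2$, then the gap of Algorithm 1 is at most*

$$(1+\varepsilon)\frac{b^2}{8wV},\qquad 
\varepsilon=\begin{cases}0,&E=0,\\[2pt] \dfrac{R(V+b)(b+8E)}{Lb^2},&E>0.\end{cases}\tag{7}$$

Appendix A gives the proof. Within a window, all losses are absorbed by a potential. Between windows the shadow price may jump by some $\Delta$. The jump benefits the offline schedule by at most $b|\Delta|/2$, while the quadratic term returns $V\Delta^2/2$. The net loss is at most $b^2/(8V)$, *however long the window is*. The remaining difficulty is that a pause in demand forces the backlog to drain.

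**Proposition 3 (Lower Bound).** *For all parameters, every admissible algorithm has gap at least*

$$\gamma\triangleq\frac{b^2}{8(w+R)(H+2b)}.\tag{8}$$

This is proved in Appendix B, using only the capacities $A$ and $2A$. Combining the two directions gives the main result.

**Theorem 1 (Minimax Gap).** *For all $w\ge1$, $Q\ge b$ and $D\ge R$,*

$$\gamma\le\Gamma\le112\,\gamma.\tag{9}$$

*If $w\ge R$ and $H>3b$, then also*

$$\Gamma\le\Big(1+15\sqrt{R/w}\Big)\frac{b^2}{8w(H-3b)}.\tag{10}$$

*In particular, $\Gamma\sim b^2/(8wH)$ whenever $w/R\to\infty$ and $H/b\to\infty$.*

Appendix C proves the theorem and specifies the value of $V$ with which Algorithm 1 achieves (10).

Applying (8) with window length one shows that, for fixed $A$ and $R$, any forecast-free rule with backlog $O(V+w)$ has gap $\Omega(1/(V+w))$. No rule of the form (5) can therefore achieve the product law.

### D. Generalization of P2

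Now consider $G$ groups with demands $0\le a_g(t)\le A$. The decision $\boldsymbol x(t)$ lies in a nonempty compact convex set $\mathcal X(t)\subset\mathbb R_+^G$, which may encode shared network limits. Its cost $f_t:\mathcal X(t)\to[0,f_{\max}]$ is continuous and convex.

In this subsection there are no deadlines. Backlogs start at zero and follow the usual recursion $q_g(t)=[q_g(t-1)+a_g(t)-x_g(t)]^+$. With heterogeneous penalties $V_g>0$, replace **P2** and (6) by

$$\textbf{P2}'\textbf{:}\quad\min_{\boldsymbol x(s)\in\mathcal X(s)}\ \sum_{s=t+1}^{t+w}f_s(\boldsymbol x(s))+\sum_{g=1}^G\frac{\hat q_g(t+w)^2}{2V_g},$$

$$\hat q_g(t+w)=\Big[\hat q_g(t)+\sum_{s=t+1}^{t+w}\big(a_g(s)-x_g(s)\big)\Big]^+.$$

**Proposition 4 (Coupled Groups).** *For every input, every $T$ and every schedule $\boldsymbol x^*$ with backlogs $q_g^*$, the buffered average satisfies*

$$\sum_{t=1}^T\big(f_t(\boldsymbol x(t))-f_t(\boldsymbol x^*(t))\big)\le wf_{\max}+\sum_{t=1}^T\sum_{g=1}^G\frac{q_g^*(t)^2}{2wV_g}.\tag{11}$$

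*Suppose also that, for some $\xi>0$, each $\mathcal X(t)$ contains a point with $x_g\ge a_g(t)+\xi$ for all $g$. Then $q_g(t)=O(\max_hV_h+w)$, with a constant depending only on $G,A,f_{\max},\xi$.*

The proof is in Appendix D. For $V_g=V$ and $q_g^*\le b_g$, the gap is at most $B/(wV)$ with $B=\frac12\sum_gb_g^2$. This $B$ depends on neither $w$ nor $V$, and the algorithm need not know the $b_g$.

## IV. Case Studies

The following cases are evaluations of the bounds above, not simulations.

### A. Limiting Regimes

Table I specializes Theorem 1. In its last two rows $Q\ge AD$, so only the deadline binds.

**Table I. Minimax gap as $w/R\to\infty$.**

| Setting | Further limit | Asymptotic value of $\Gamma$ |
|---|---|---|
| No deadline | $Q/b\to\infty$ | $b^2/(8wQ)$ |
| Deadline, $\underline a/A>0$ fixed | $D/R\to\infty$ | $b^2/(8\underline a\,wD)$ |
| Deadline, $\underline a=0$ | $D/w\to\infty$ | $b/(4\sqrt{wD})$ |

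When demand can pause, (8) gives $\Gamma\ge b/(4\sqrt{WD}+16W)$. For fixed $A,R$ and large $V$, a gap $O(1/(wV))$ then requires $D=\Omega(wV^2)$. For $w=1$, a gap $\varepsilon$ needs a deadline of order $\varepsilon^{-2}$. The linear cost–delay tradeoff known for i.i.d. inputs [7] thus fails against **P1** on arbitrary inputs.

### B. A Finite Example

Take five-minute slots, constant demand $A$, $R=12$ and $Q=AD$. Table II uses (8), and (7) with $V=Q-b$. Both resources together achieve a gap that no algorithm achieves with either one alone.

**Table II. Bounds on $\Gamma/A$.**

| Resources | $w$ | $D$ | Bound |
|---|---|---|---|
| Extra delay only | 1 | 96 | at least 1.15% |
| Forecast only | 48 | 12 | at least 0.83% |
| Both | 48 | 96 | between 0.25% and 0.45% |

### C. Robustness to Price Errors

Suppose demand and capacity forecasts are exact, while price forecasts lie in $[0,1]$ and err by at most $\eta$. Feasibility is unaffected. The argument of Appendix A applies to each chain with its own forecast prices. A chain and the offline schedule each deliver at most $AT$ by time $T$, so (7) increases by at most $2\eta A$.

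## V. Conclusion

Forecast length and backlog do multiply. For pooled demand, the minimax gap is asymptotically $b^2/(8wH)$, where $H$ measures how much backlog can be used under the deadline. A buffered average attains this value when each plan minimizes the exact drift and updates its own queue. The leading constant remains open when $w=O(R)$ or $H=O(b)$, where we determine only the order. The corresponding law with individual power limits and deadlines is also open.

## Appendix A: Proof of Proposition 2

Define the usable slack and its deficit by

$$m_t=\min\{V,S_D(t)-b_t\},\qquad e_t=V-m_t.$$

Since $V\le Q-b$, we have $U(t)\ge b_t+m_t$.

**Lemma 1.** *For every $x^*$ feasible for **P1**, Algorithm 1 satisfies*

$$\sum_{t=1}^T\pi(t)\big(x(t)-x^*(t)\big)\le b+\frac V2+\frac1{8wV}\sum_{t=1}^T\Big(b_t^2+8b_te_t+4w(e_t^2-e_{t-1}^2)^+\Big).\tag{A.1}$$

*Proof.* Fix one chain, with decisions $\tilde x$ and backlog $y$. Let $q^*$ be the backlog of $x^*$, and put $d=y-q^*$. Call $t$ an *endpoint* if it is the last slot of a plan in this chain.

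*Step 1: Multipliers.* Divide the objective of **P2** by $V$, and let $\theta(t)$ be a multiplier for the balance equation of slot $t$. Multipliers exist because the constraints are linear. Set $\phi(t)=(y(t)-b_t/2)/V$ at endpoints and $\phi(t)=\theta(t+1)$ elsewhere. The KKT conditions give

$$
\begin{aligned}
&\tilde x(t)\text{ minimizes }(\pi(t)-\theta(t))x\text{ on }[0,X(t)],\\
&\phi(t)>\theta(t)\Rightarrow y(t)=0,\qquad \phi(t)<\theta(t)\Rightarrow y(t)=U(t).
\end{aligned}\tag{A.2}
$$

Replace every $\theta(t)$ and $\phi(t)$ by its projection onto $[0,1]$. Projection is monotone and fixes $\pi(t)$, so (A.2) still holds.

The first condition gives $\pi(t)(\tilde x(t)-x^*(t))\le\theta(t)(d(t-1)-d(t))$. Summing by parts, with $d(0)=0$ and $d(T)\ge-b$, yields

$$\sum_{t=1}^T\pi(t)\big(\tilde x(t)-x^*(t)\big)\le b+\sum_{t=1}^Td(t)\big(\theta(t+1)-\theta(t)\big).\tag{A.3}$$

*Step 2: Moves within a plan.* Define $\Psi_t(\theta)=\int_0^\theta\min\{Vu,m_t\}\,du$. If $\phi(t)>\theta(t)$, then $d(t)\le0\le\Psi_t'$. If $\phi(t)<\theta(t)$, then $d(t)\ge U(t)-b_t\ge m_t\ge\Psi_t'$. In both cases,

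$$d(t)\big(\phi(t)-\theta(t)\big)\le\Psi_t(\phi(t))-\Psi_t(\theta(t)).\tag{A.4}$$

*Step 3: Jumps between plans.* At an endpoint write $\phi=\phi(t)$ and $\theta'=\theta(t+1)$. We claim that

$$\int_\phi^{\theta'}\big(d(t)-\Psi_t'(u)\big)\,du\le\frac{b_t^2}{8V}+\frac{b_te_t}V.\tag{A.5}$$

We use $\int_0^\infty(b_t/2-Vv)^+dv=b_t^2/(8V)$ in both of the following cases.

**Case 1:** $\theta'<\phi$. Then $\phi>0$, so $y(t)\ge b_t/2+V\phi$ and $d(t)\ge V\phi-b_t/2$. Hence $\Psi_t'(u)-d(t)\le b_t/2-V(\phi-u)$, which gives (A.5).

**Case 2:** $\theta'>\phi$. Then $\phi<1$, so $d(t)\le y(t)\le b_t/2+V\phi$. For $u\le m_t/V$, the integrand is at most $b_t/2-V(u-\phi)$. The remaining range $(m_t/V,1]$ has length $e_t/V$. If it is nonempty, then $d(t)\le S_D(t)=b_t+m_t$, so the integrand there is at most $b_t$. Again (A.5) follows.

*Step 4: Telescoping.* The function $\Psi_{t-1}'-\Psi_t'$ does not change sign, and $\Psi_t(1)=V/2-e_t^2/(2V)$. Thus $\Psi_{t-1}-\Psi_t\le(e_t^2-e_{t-1}^2)^+/(2V)$ on $[0,1]$. It follows that

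$$\sum_{t=1}^T\big[\Psi_t(\theta(t+1))-\Psi_t(\theta(t))\big]\le\frac V2+\sum_{t=1}^T\frac{(e_t^2-e_{t-1}^2)^+}{2V}.$$

Combine this with (A.3)–(A.5) and average over the chains. Each slot is an endpoint of exactly one of the $w$ chains, which proves (A.1). ∎

We now bound the sum in (A.1). Slots $t\le D$ contribute $O(1)$ as $T\to\infty$. Put $\tilde a(s)=a(s)-\underline a\ge0$ for $s\ge1$. For $t\ge D$,

$$e_t=(E-\tilde S(t))^+,\qquad \tilde S(t)=\sum_{s=t-D+1}^{t-R}\tilde a(s).$$

If $E=0$, then (7) follows at once, so assume $E>0$.

Cover $\{t>D:e_t>0\}$ greedily from the left by disjoint intervals $I=\{t_0,\dots,t_0+L-1\}$ with $e_{t_0}>0$. We prove three estimates for each interval.

First,

$$\sum_{t\in I}(e_t^2-e_{t-1}^2)^+\le E^2.\tag{A.6}$$

Let $h(u)=((E-u)^+)^2$ and $r(t)=\sum_{s=t-D+1}^{t_0-R-1}\tilde a(s)$. For $t\in I$ we have

$$r(t)\le\tilde S(t),\qquad r(t-1)=r(t)+\tilde a(t-D),\qquad \tilde S(t-1)\le\tilde S(t)+\tilde a(t-D).$$

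Since $h$ is convex and nonincreasing,

$$e_t^2-e_{t-1}^2\le h(\tilde S(t))-h\big(\tilde S(t)+\tilde a(t-D)\big)\le h(r(t))-h(r(t-1)).$$

The last expression is nonnegative, and its sum over $I$ is at most $h(0)=E^2$. This proves (A.6).

Next, $e_{t'}>0$ implies $S_D(t')<V+b$. Each arrival is counted in at most $R$ of the $b_t$, so

$$\sum_{t=t'-L+1}^{t'}b_t\le R\,S_D(t')\le R(V+b).$$

Apply this to the last $t'\in I$ with $e_{t'}>0$, and also to $t'=t_0$. With $I'=\{t_0-L+1,\dots,t_0\}$, we obtain

$$\sum_{t\in I}b_te_t\le ER(V+b),\qquad \sum_{t\in I'}b_t^2\le bR(V+b).\tag{A.7}$$

Let $N$ be the number of intervals with $t_0\le T$. Their translates $I'$ are disjoint subsets of $\{1,\dots,T\}$, so $NL\le T$. Use $b_t\le b$ outside these translates. By (A.6) and (A.7), the sum on the right of (A.1) is at most

$$b^2(T-NL)+N\big[R(V+b)(b+8E)+4wE^2\big]+O(1).$$

Since $4wE^2\le Lb^2$, this is at most $(1+\varepsilon)b^2T+O(1)$, which proves (7). ∎

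## Appendix B: Proof of Proposition 3

Choose $(K,\ell)=(Q,0)$ or $(K,\ell)=(\underline aD,D)$ so that $H=K+\frac b2\sqrt{\ell/W}$. Set

$$j=\lceil2K/b\rceil+1,\qquad k=\lceil\sqrt{\ell/W}\rceil+1,\qquad n=j+k.$$

These integers satisfy

$$K\le\frac{b(j-1)}2,\qquad k^2\ge1+\frac\ell W,\qquad n\le\frac{2(H+2b)}b.\tag{B.1}$$

*The input.* Let $(Z_i)$ be a Markov chain on $\{0,\dots,n\}$ with $Z_1=j$. It moves from $0$ to $1$, from $n$ to $j$, and otherwise by $\pm1$ with equal probabilities. Stage $i$ consists of the following slots, in order:

- $R$ *trading* slots with $(\pi,a,X)=(Z_i/n,A,2A)$;
- only if $Z_i=n$, a further $\ell$ trading slots with $(\pi,a,X)=(1,\underline a,2A)$;
- $w$ *holding* slots with $(\pi,a,X)=(0,A,A)$.

Define the *saving* of a schedule as

$$\sum_t\pi(t)(a(t)-x(t))=\sum_t\pi(t)(q(t)-q(t-1)).$$

Online cost minus offline cost equals offline saving minus online saving.

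*The online saving.* Let $q_i$ be the backlog after the last trading slot of stage $i$, with $q_0=0$. The holding slots hide $Z_{i+1}$, so $q_i$ depends only on $Z_1,\dots,Z_i$ and the seed. The backlog cannot decrease in a holding slot. Hence the saving over $N$ stages is at most

$$\frac1n\sum_{i=1}^NZ_i(q_i-q_{i-1})\le Q+\frac1n\sum_{i=1}^Nq_i(Z_i-Z_{i+1}).\tag{B.2}$$

A term of the last sum has conditional mean zero if $0<Z_i<n$, and it is nonpositive if $Z_i=0$. If $Z_i=n$, then $q_i\le K$ by (3). The expected saving is therefore at most $Q$ plus $Kk/n$ times the expected number of visits to $n$.

*The offline saving.* Consider the schedule that ends the first $R$ slots of stage $i$ with backlog $b$ if $Z_i<n$ and $Z_{i+1}=Z_i-1$, and with backlog $0$ otherwise. It uses a constant rate $0$, $A$ or $2A$ in those slots and $x=a$ elsewhere.

This schedule is feasible for **P1**. A rising backlog consists of arrivals from the last $R$ slots. At any other time with positive backlog, the last $R$ arrivals all equal $A$. The summation by parts in (B.2) shows that it saves at least $b/n$ for each downward step from a state below $n$.

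*One cycle.* A cycle starts at $j$ and ends with the stage at $n$. Since $Z_i^2-i$ is a martingale until $n$ is hit, the walk takes $n^2-j^2$ steps on average. Upward steps exceed downward steps by $k$, so the mean number of downward steps is $k(n+j-1)/2$. By (B.1), the offline advantage per cycle is at least

$$\frac{bk(n+j-1)}{2n}-\frac{Kk}n\ge\frac{bk}2.$$

The mean number of slots per cycle is

$$(n^2-j^2+1)W+\ell=(2nk-k^2+1)W+\ell\le2nkW.$$

*Passing to a fixed input.* Let $T_N$ be the last slot of stage $N$. Let $\rho_N$ be the online cost up to $T_N$, averaged over the seed, minus $F^*(T_N)$. The ergodic theorem for finite irreducible Markov chains gives $T_N/N\to c$ almost surely, for a constant $c>0$, and

$$\liminf_{N\to\infty}\frac{\mathbb E\rho_N}N\ge c\,\frac{bk/2}{2nkW}=\frac{cb}{4nW}.$$

If the algorithm has gap $g$, then $\limsup\rho_N/N\le cg$ almost surely. The variables $\rho_N/N$ are uniformly bounded, so the reverse Fatou lemma gives $g\ge b/(4nW)$. By (B.1), this is at least $\gamma$. ∎

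## Appendix C: Proof of Theorem 1

The lower bound is Proposition 3. For the upper bounds, replace $D=\infty$, if necessary, by a finite $D$ large enough that $H=Q$.

*Proof of (10).* Put $L=D-R$, $\delta=\sqrt{R/w}\le1$, $M=\underline aL$ and $E_0=\frac b2\sqrt{L/w}$. Choose

$$V=\begin{cases}\min\{Q-b,\ M\},&E_0\le\delta M+b,\\ \min\{Q-b,\ M+E_0\},&E_0>\delta M+b.\end{cases}$$

Since $\underline aD\le M+b$ and $\frac b2\sqrt{D/W}\le E_0+b/2$, we have $H\le\min\{Q,M+E_0+3b/2\}$. In both cases this gives $H\le(1+\delta)V+3b$. Thus $H>3b$ implies $V>0$ and $L\ge1$.

Proposition 2 applies because $E\le E_0$ and $4wE_0^2=Lb^2$. In the first case $\varepsilon=0$. In the second, $b<E_0$ and $M<E_0/\delta$, so

$$\varepsilon\le\frac{R\,(3E_0/\delta)(9E_0)}{4wE_0^2}\le7\delta.$$

Now (10) follows from $V\ge(H-3b)/(1+\delta)$ and $(1+\delta)(1+7\delta)\le1+15\delta$.

*Proof of (9).* We distinguish three cases.

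**Case 1:** $w\ge R$ and $H>5b$. By (10) and $W\le2w$,

$$\Gamma/\gamma\le32\,\frac{H+2b}{H-3b}\le112.$$

**Case 2:** $w\ge R$ and $H\le5b$. Run Algorithm 1 with any $V>0$ and the stricter limit $U(t)=b_t$. Step 1 of Lemma 1 remains valid. By (A.2), $d(t)(\phi(t)-\theta(t))\le0$ in every slot. Each endpoint adds at most $|d(t)|\le b$ to (A.3). Hence $\Gamma\le b/w\le112\gamma$.

**Case 3:** $w<R$. We ignore the forecast and take

$$V=\min\big\{Q,\ \max\{\underline aD,\ b\sqrt{D/R}\}\big\}.$$

Let $y(0)=0$, and let $y(t)$ be the projection of $V\pi(t)$ onto

$$[\,y(t-1)+a(t)-X(t),\ y(t-1)+a(t)\,].$$

This interval contains $y(t-1)$, so $0\le y(t)\le V$. The corresponding decision $\tilde x(t)$ minimizes $(\pi(t)-y(t)/V)x$ on $[0,X(t)]$. Therefore (A.3) holds with $\theta=y/V$. Moreover,

$$d(t)\big(y(t+1)-y(t)\big)\le\tfrac12\big(y(t+1)^2-y(t)^2\big)+b\big(y(t)-y(t+1)\big)^+.$$

The total decrease of $y$ is at most its total increase, which is at most $A$ per slot. So $\tilde x$ has gap at most $bA/V$.

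To meet the deadline, implement the backlog $q=\min\{y,S_D\}$. Both $y$ and $S_D$ have increments in $[a(t)-X(t),a(t)]$, hence so does $q$. This schedule is admissible.

With $z=(y-S_D)^+$, its extra cost is at most $\sum_t(z(t)-z(t-1))^+$. The term for slot $t$ is at most $a(t-D)$. In any frame of $D$ consecutive slots, let $t_0$ be the first slot with $z(t_0)>0$, if there is one. Earlier slots contribute nothing, and slot $t_0$ contributes at most $V-S_D(t_0)$. Later slots contribute at most $\sum_{t=t_0+1}^{t_0+D-1}a(t-D)\le S_D(t_0)$. The extra cost is thus at most $V$ per frame.

If $V\le\underline aD$, then $z(t)=0$ for $t\ge D$. Otherwise $V\le b\sqrt{D/R}$, so $V/D\le bA/V$. Either way, $\Gamma\le2bA/V$.

Finally, $V\ge b$, $H\le3V/2$ and $W<2R$ give $\gamma\ge bA/(56V)$. Hence $\Gamma\le112\gamma$. ∎

## Appendix D: Proof of Proposition 4

Use the inner product $\langle p,p'\rangle=\sum_gp_gp_g'/V_g$ and its norm. Fix a chain. For its $k$th plan, let $F_k$ be the cost, $u_k$ the total of $\boldsymbol a-\boldsymbol x$, and $p_k$ the final virtual queue. Let $F_k^*,u_k^*,p_k^*$ be the cost, net input and final backlog of $\boldsymbol x^*$ over the same slots. Put $p_0=p_0^*=0$.

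The function $u\mapsto\frac12\|[p_{k-1}+u]^+\|^2$ is convex and differentiable, with gradient $p_k$ at $u_k$. First-order optimality gives

$$F_k-F_k^*\le\langle p_k,u_k^*-u_k\rangle.$$

We have $p_k\ge0$, $u_k^*\le p_k^*-p_{k-1}^*$ and $\langle p_k,u_k\rangle=\langle p_k,p_k-p_{k-1}\rangle$. With $\Phi_k=\frac12\|p_k-p_k^*\|^2$, expanding the squares yields

$$
\begin{aligned}
F_k-F_k^*&\le\langle p_k,\ p_k^*-p_{k-1}^*-p_k+p_{k-1}\rangle\\
&=\Phi_{k-1}-\Phi_k+\tfrac12\|p_k^*\|^2-\tfrac12\|p_k-p_{k-1}+p_{k-1}^*\|^2.
\end{aligned}
$$

Drop the last term and sum over the plans ending by time $T$. The unfinished plan adds at most $wf_{\max}$. Averaging over the chains and using the convexity of $f_t$ proves (11).

For the backlog, compare each plan with the points that have slack $\xi$. This gives

$$\|p_k\|^2\le2wf_{\max}+\big\|[p_{k-1}-w\xi\mathbf 1]^+\big\|^2.$$

For scalars $p,c\ge0$, we have $p^2-((p-c)^+)^2\ge p\min\{p,c\}$. Hence $\|p_k\|\le\|p_{k-1}\|$ whenever some coordinate satisfies

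$$p_{k-1,g}\ge K_g\triangleq\max\big\{2V_gf_{\max}/\xi,\ \sqrt{2wV_gf_{\max}}\big\}.$$

By induction, $\|p_k\|^2\le2wf_{\max}+\sum_gK_g^2/V_g$. Therefore $p_{k,g}=O(\max_hV_h+w)$.

Any time interval consists of consecutive whole plans and at most two partial ones. The chain's net input to group $g$ over the interval is thus at most $\sup_kp_{k,g}+2wA$. The same order bound holds for the average of the chains. The actual backlog $q_g(t)$ is the largest net input over a possibly empty interval ending at $t$, which proves the claim. ∎
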